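# Query Learning Automata with the Fewest Helpful Labels

Claude

*Autonomous unpublished manuscript*

**Abstract**

The algorithm $L_j^*$ learns an automaton without counterexamples when a Teacher has labeled the states suitably. Dediu, Matos and Moraga proved that fewer than $n$ labeled outputs suffice for $n$ states, and left the minimum open. We determine its worst-case value asymptotically, including the leading constant. For a fixed input alphabet and a fixed $j\ge1$, every minimal automaton has a suitable labeling with at most $(1+o(1))\,n^{1/(j+1)}$ labels. For a fixed output alphabet $\Gamma$, the same labeling produces at most $(1+o(1))\,(|\Gamma|^j n)^{1/(j+1)}$ labeled outputs. Both bounds are attained, and the Teacher can find the labeling in randomized polynomial time.

**Keywords:** Query Learning, Label Queries, Helpful Labeling, Signature Trees

## 1. Introduction

The algorithm $L^*$ of Angluin (1987) identifies a finite automaton by questioning a Teacher. The Learner asks for the outputs of chosen words and proposes hypotheses, and the Teacher refutes each wrong hypothesis with a counterexample. Since counterexamples may be hard to supply, it is natural to ask what other help can replace them.

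Angluin et al. (2009) let the Teacher attach a label to each state. A *label query* returns the output and the label of the state reached by a word. For $n$ states and $k\ge2$ input letters, they showed that $n$ labels permit learning with $O(kn)$ queries, and that $2^k$ labels permit it with $O(kn^2)$. Random labels from a sufficiently large constant alphabet give $O(kn^{1+\varepsilon})$ queries. They also proved that $\Omega(kn\log n/(1+\log L))$ queries are needed with $L$ labels. A linear number of queries therefore requires the number of labels to be a power of $n$.

Dediu, Matos and Moraga (2016) studied $L_j^*$, the variant of $L^*$ whose table starts with all words of length at most $j$ as columns. They proved that fewer than $n$ distinct pairs of an output and a label allow it to learn without counterexamples, using a linear number of queries for fixed $k$ and $j$. They expected that far fewer would do for various classes of automata.

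We show that far fewer do for all large automata over a given input alphabet, and we find how many are needed. For example, for acceptors and $j=1$, the worst-case number of pairs is $(1+o(1))\sqrt{2n}$. The Learner is unchanged.

Two combinatorial problems are close to ours. When the automaton is a chain, optimal labelings come from the sequences of de Bruijn (1946). For $j=1$, the problem resembles harmonious coloring, which Edwards (1997) solved asymptotically for graphs of bounded degree. In an automaton the in-degrees are unbounded, and we rely on minimality instead. Charikar, Kleinberg and Pabbaraju (2026) also color the states of automata with few colors, but for the different purpose of identification in the limit from positive data.

## 2. Preliminaries

We write $\Sigma^{\le d}$ for the set of words of length at most $d$. An *automaton* $M=(Q,\Sigma,\Gamma,\tau,\lambda,q_{\rm init})$ has a transition function $\tau:Q\times\Sigma\to Q$ and an output function $\lambda:Q\to\Gamma$. The state reached from $q$ by the word $x$ is $qx$. Our targets are *minimal*: all states are accessible, and for $p\ne q$ some word $x$ has $\lambda(px)\ne\lambda(qx)$. We put
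$$n=|Q|,\qquad k=|\Sigma|,\qquad n_\gamma=|\lambda^{-1}(\gamma)|.$$

A *labeling* is a function $\ell$ on $Q$. The *labeled output* of $q$ is $\lambda_\ell(q)=(\lambda(q),\ell(q))$, and $M^\ell$ is $M$ with the output function $\lambda_\ell$.

**Definition 1** *The* $d$-signature *of $q$ under $\ell$ is the map $x\mapsto\lambda_\ell(qx)$ on $\Sigma^{\le d}$. The labeling is* $j$-separating *if distinct states have distinct $j$-signatures.*

We use minimality in the following standard form.

**Lemma 2** *Let $(u_1,v_1),\dots,(u_r,v_r)$ be pairs of states with $\lambda(u_i)=\lambda(v_i)$. Suppose that, for every $i$ and every letter $a$, either $u_ia=v_ia$ or $(u_ia,v_ia)$ is one of the pairs. Then $u_i=v_i$ for all $i$.*

**Proof** Induction on $|x|$ gives $\lambda(u_ix)=\lambda(v_ix)$ for every word $x$. ■

The next lemma rests on the correspondence between rows and signatures observed by Dediu et al. (2016).

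**Lemma 3** *$L_j^*$ learns $M^\ell$ without counterexamples if and only if $\ell$ is $j$-separating. It then asks at most $(kn+1)|\Sigma^{\le j}|$ label queries.*

**Proof** The row of a word $x$ is the $j$-signature of $q_{\rm init}x$. Before the first hypothesis, a word becomes an access word only if its row is new. The table thus stays consistent, and no column is added.

If $\ell$ is $j$-separating, the table closes with one access word per state, and the hypothesis is $M^\ell$. Otherwise the hypothesis has fewer than $n$ states, and it is wrong because $M^\ell$ is minimal. ■

Our probability estimates all use one moment argument, of the kind surveyed by Janson and Ruciński (2002).

**Lemma 4** *Let $Y$ be a random subset of a finite set $V$, and let $\mu,\delta>0$. Fix a collection of* admissible *sequences over $V$, including the empty one. Suppose that:*

- *for every admissible sequence of length less than $t$, appending an element of $V$ gives an admissible sequence, with at most $\Delta$ exceptions;*
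- *the expected number of admissible sequences of length $t$ with all terms in $Y$ is at most $\mu^t$.*

*Then $\Pr\big[\,|Y|>(1+\delta)\mu+\Delta\,\big]\le(1+\delta)^{-t}$.*

**Proof** If $|Y|>(1+\delta)\mu+\Delta$, choosing terms one at a time gives at least $((1+\delta)\mu)^t$ admissible sequences in $Y$. Markov's inequality finishes the proof. ■

## 3. The Number of Helpful Labels

In this section we state the main theorem, show that it is asymptotically best possible, and compare it with earlier bounds.

### 3.1. Theoretical Aspects

By Lemma 3, the result that we improve can be stated as follows.

**Proposition 5 (Dediu et al. (2016), Proposition 4)** *Let $j\ge1$. Every minimal automaton with $n$ states and fewer than $n$ output symbols has a $j$-separating labeling with $|\lambda_\ell(Q)|<n$.*

Our theorem bounds the labels used with each output symbol.

**Theorem 6** *For all $k,j\ge1$ and $\eta>0$, the following holds when $n$ is sufficiently large. Every minimal automaton with $n$ states, $k$ input letters and any output alphabet has a $j$-separating labeling $\ell:Q\to\{1,2,\dots\}$ such that*
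$$\ell(q)\le n_{\lambda(q)}^{1/(j+1)}+\eta\,n^{1/(j+1)}\qquad\text{for every }q\in Q.$$
*For fixed $k,j,\eta$, a randomized polynomial-time algorithm finds such a labeling with probability $1-o(1)$.*

The proof occupies Section 4.

**Corollary 7** *Fix $k,j\ge1$ and an output alphabet with $|\Gamma|\ge2$. In the worst case over minimal automata with $n$ states, the least number of labels with which $L_j^*$ learns without counterexamples is*
$$(1+o(1))\,n^{1/(j+1)},$$
*and the least number of labeled outputs is*
$$(1+o(1))\,(|\Gamma|^jn)^{1/(j+1)}.$$

**Proof** The upper bounds follow from Theorem 6, since $\eta$ is arbitrary, $n_\gamma\le n$, and concavity gives
$$\sum_\gamma n_\gamma^{1/(j+1)}\le|\Gamma|\,(n/|\Gamma|)^{1/(j+1)}.$$

For the lower bounds, take the states $1,\dots,n$, starting at $1$, and let every letter send $i$ to $\min(i+1,n)$. Divide $1,\dots,n-1$ into $c\le|\Gamma|$ intervals of length at least $b=\lfloor(n-1)/c\rfloor$. Give each interval its own output, and give state $n$ an output different from that of $n-1$. From $i<n$, the output changes for the last time after exactly $n-i$ letters, and from $n$ it never changes. The automaton is therefore minimal.

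The signatures of the first $b-j$ states of an interval are determined by sequences of $j+1$ labels from that interval. A $j$-separating labeling thus uses at least $(b-j)^{1/(j+1)}$ labels in each interval. The choices $c=1$ and $c=|\Gamma|$ give the two bounds. ■

### 3.2. Comparative Results

Table 1 compares the bounds for acceptors, that is, for $|\Gamma|=2$.

Table 1: Labeled outputs with which $L_j^*$ learns every acceptor without counterexamples

| Labeling | General $j$ | $j=1$ |
|---|---|---|
| One label per state | $n$ | $n$ |
| Proposition 5 | $n-1$ | $n-1$ |
| Independent random labels, union bound over pairs | order $n^{2/(j+1)}$ at best | order $n$ at best |
| Corollary 7 (optimal) | $(1+o(1))(2^jn)^{1/(j+1)}$ | $(1+o(1))\sqrt{2n}$ |

### 3.3. Remarks

The chain with $c=1$ shows the limits of the earlier methods. The procedure of Dediu et al. (2016) numbers the states that share an unlabeled signature, so it uses $n-j-1$ labels there. Under independent uniform labels with $L$ values, as in Angluin et al. (2009), most pairs of states of the chain have equal signatures with probability $L^{-(j+1)}$. A union bound over pairs therefore requires $L=\Omega(n^{2/(j+1)})$.

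## 4. Constructing the Labeling

A label will be a triple $(g_1,g_2,g_3)$. The first component is random, and leaves only polylogarithmically many states with any one signature. The third numbers the states that still look alike, as Dediu et al. (2016) do. It draws the numbers at random, so that they also help to separate the predecessors of these states.

For this to waste almost no values, we want states that look alike to be numbered simultaneously. The second component arranges this by writing into each signature the time at which its state is numbered. We mask that time with a random key, in the manner of a one-time pad, so that the second component also looks random to the predecessors.

Fix $\delta\in(0,1)$. Throughout this section $n$ is large, and asymptotic estimates depend only on $k,j,\delta$. "With high probability" means with probability $1-o(1)$. Put
$$\kappa=|\Sigma^{\le j+1}|,\qquad t=\lceil\log^2n\rceil,\qquad D=(3\kappa t)^{k\kappa+1},\qquad m=Dt^2,$$
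$$T=m^{j+2},\qquad R=m^{j+3},\qquad W=(Rm)^{j+1}.$$
These numbers are bounded by a power of $\log n$, and $tD=o(m)$. As $(1+\delta)^{-t}$ decreases faster than every power of $1/n$, we may apply Lemma 4 to $n^{O(1)}$ random sets at once. We also put
$$\nu_\gamma=\max\{n_\gamma,\delta n\}^{1/(j+1)}.$$

### 4.1. Hubs and Families

The *ball* of a state $p$ is $\{px:|x|\le j\}$. A *hub* is a state that belongs to more than $n/W$ balls. There are at most $\kappa W$ hubs, and each will receive a label of its own. A *plain* signature is a signature under the labeling that names each hub and gives all other states a common label.

Let $G$ be the directed transition graph restricted to the non-hubs. For a set $X$ of non-hubs, a non-hub $p$ is *$d$-free over $X$* if $p\notin X$ and some state is at distance exactly $d$ from $p$ in $G-X$.

**Lemma 8** *Let $d\in\{j,j+1\}$ and $|X|\le\kappa t$. Among the non-hubs with a given plain $d$-signature, at most $D$ are not $d$-free over $X$.*

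**Proof** Let $p\notin X$ be such a state. The set $U$ of states reachable from $p$ in $G-X$ lies within distance $d-1$, so $|U|\le\kappa$. Number $U$, starting with $p$. For every state of $U$ and every letter, record the successor as a number, as an element of $X$, or just as "hub". There are at most $\kappa(\kappa+|X|+1)^{k\kappa}$ records.

Suppose that $p$ and $p'$ have the same record and the same plain signature. Equally numbered states are reached from $p$ and $p'$ by a common word of length at most $d-1$. They therefore have equal outputs and equal hub successors, and Lemma 2 gives $p=p'$. Including the elements of $X$, the count is at most $\kappa t+\kappa(3\kappa t)^{k\kappa}\le D$. ■

A non-hub $p$ is *narrow* if it is $j$-free over $\emptyset$ and its ball contains exactly $j+1$ non-hubs. These non-hubs form a shortest path $p_0=p,p_1,\dots,p_j$ in $G$, called the *path of $p$*.

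The *shape* of a narrow state $p$ is the partial map on $\Sigma^{\le j}$ that sends $x$ to $i$ when $px=p_i$. The number of shapes is bounded. A *family* is a maximal set of narrow states with the same shape and the same plain $j$-signature. A word that traces the path of one member of a family traces the paths of all its members.

**Lemma 9** *On a family, each of the maps $p\mapsto p_i$ is injective.*

**Proof** If $p_i=q_i$, following the common word gives $p_j=q_j$. For $h<j$ and a letter $a$, the common shape and plain signature show that $(p_ha,q_ha)$ is either a pair of equal hubs or a pair $(p_{h'},q_{h'})$. The outputs of $p_h$ and $q_h$ agree for all $h$. Lemma 2 gives $p=q$. ■

For a family $F$, the outputs $\gamma_i=\lambda(p_i)$ do not depend on $p\in F$. Put $N_F=\prod_{i=0}^j\nu_{\gamma_i}$. Lemma 9 gives $|F|\le n_{\gamma_i}$ for every $i$, and hence
$$N_F\ge\max\{|F|,\delta n\}.\tag{1}$$

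A family is *large* if it has more than $n/W$ members, so there are at most $W$ large families. Their members are called *crowded*. All other non-hubs are called *loose*.

### 4.2. Rounds and Stamps

We next choose the order in which $g_3$ will be assigned. We want almost every crowded state to come after the rest of its path.

Choose a *root* in every strongly connected component of $G$ that has no outgoing edge in $G$. Whenever possible, choose a state that lies on the path of no crowded state. If this is impossible, call the root *busy*.

**Lemma 10** *There are $O(n/\sqrt{\log n})$ busy roots.*

**Proof** At most $n/\sqrt{\log n}$ components have more than $\sqrt{\log n}$ states. Consider a component with a busy root and with $c\le\sqrt{\log n}$ states. Each of its states lies on the path of a crowded state, so its outputs belong to a fixed set of at most $(j+1)W$ symbols. Each of its transitions stays in the component or enters a hub.

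Number its states, starting with the root. By Lemma 2, the table of outputs and transitions determines the root. The number of tables is at most
$$\sum_{c\le\sqrt{\log n}}\big((j+1)W(c+\kappa W)^k\big)^c=n^{o(1)}.\qquad■$$

Let $Z$ and $Z^+$ be the sets of states reachable in $G$ from a busy root in at most $j$ and at most $2j$ steps, respectively. Then $|Z^+|=O(n/\sqrt{\log n})$.

Let $\mathrm{ht}(q)$ be the distance in $G$ from $q$ to the set of roots. By averaging, there is an integer $z$ such that at most $jn/T$ non-hubs satisfy
$$(\mathrm{ht}(q)+z)\bmod T<j.$$
We distinguish three kinds of crowded states:

- *cut* states satisfy this inequality;
- *border* states do not satisfy it and belong to $Z^+$;
- *regular* states are the remaining ones.

The *round* of a non-hub $q$ is $-1$ if $q\in Z$, and $(\mathrm{ht}(q)+z)\bmod T$ otherwise. Order the non-hubs by increasing round, with the regular states first within each round. For a border state $p$, let $\mathrm{last}(p)$ be the latest state of its path in this order.

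**Lemma 11** *If $p$ is regular, then $p_1,\dots,p_j$ belong to earlier rounds than $p$. If $p$ is a border state, then $\mathrm{last}(p)$ is not regular. Every state equals $\mathrm{last}(p)$ for at most $\kappa+1$ border states $p$.*

**Proof** Let $p\notin Z$ be regular or border, so that its round is at least $j$. For $i\le j$, the only state at distance $i$ from $p$ in $G$ is $p_i$. A shortest path from $p$ to the roots therefore follows the path of $p$, and
$$\mathrm{ht}(p_i)=\mathrm{ht}(p)-i\qquad\text{for }i\le\min\{j,\mathrm{ht}(p)\}.$$
If $\mathrm{ht}(p)<j$, then $p_{\mathrm{ht}(p)}$ is a busy root and the subsequent $p_i$ lie in $Z$. Thus $p_1,\dots,p_j$ all belong to earlier rounds. This proves the first claim, and shows that $\mathrm{last}(p)=p$ for border states outside $Z$.

If a border state $p$ lies in $Z$, its path lies in $Z^+$ and in the component of $p$. No state of $Z^+$ is regular, and a component contains at most $\kappa$ states of $Z$. The other two claims follow. ■

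We divide each large family $F$ into *blocks*. A block contains states of one kind, and a block of regular states lies within one round. Its *weight* $\beta$ is $1$ for regular states, $(\log n)^{-1/4}$ for border states, and $m^{-j-1}$ for cut states. We use as few blocks as possible subject to the size limit $\beta N_F/R$.

By (1), the numbers of blocks of the three kinds in $F$ are at most
$$(1+o(1))R+T,\qquad O\big(R(\log n)^{-1/4}\big),\qquad O\big(Rm^{j+1}/T\big).$$
Their sum is $(1+o(1))R$, which is less than $R'=\lceil(1+\delta)R\rceil$.

Within each large family, number the blocks by distinct nonzero residues modulo $R'$. The *stamp* $s(q)$ of a crowded state is the number of its block. Loose states have stamp $0$. Nothing chosen so far is random.

### 4.3. The First Component

Put
$$B_\gamma=\Big\lceil\frac{\nu_\gamma}{Rm}\Big\rceil,\qquad B=\frac{(\delta n)^{1/(j+1)}}{Rm}.$$
Then $B_\gamma\ge B$, $\;nB^{-j-1}=W/\delta$, and $nB^{-j-2}=o(1)$.

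Call two distinct non-hubs *neighbors* if one lies in the ball of the other. Any $v$ non-hubs span at most $\kappa v$ pairs of neighbors. By repeatedly removing a state of least degree, we obtain an order in which each non-hub has at most $2\kappa$ earlier neighbors. This order is used only for $g_1$.

In this order, choose $g_1(q)$ uniformly among the numbers in $\{1,\dots,B_{\lambda(q)}+2\kappa\}$ that no earlier neighbor has received. For a hub, let $g_1(q)$ be the name of $q$, a symbol distinct from all numbers. For every set $U$ of non-hubs,
$$\Pr[g_1\text{ takes prescribed values on }U]\le\prod_{q\in U}B_{\lambda(q)}^{-1}.\tag{2}$$

Write $\sigma(q)$ for the $j$-signature of $q$ under $g_1$. If $p$ is narrow, the values $g_1(p_0),\dots,g_1(p_j)$ are distinct. Among the words whose run from $p$ avoids the hubs, the value $g_1(p_i)$ first appears at length $i$. Hence $\sigma(p)$ determines the shape of $p$, and *narrow states with the same value of $\sigma$ belong to the same family*.

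**Lemma 12** *With high probability, the following hold under $g_1$.*

*(a) At most $3D$ non-hubs share any one $(j+1)$-signature.*

*(b) At most $3D$ loose states share any one $j$-signature.*

*(c) In a block of weight $\beta$, at most $(1+\delta)\beta W/R+D$ states share any one $j$-signature.*

**Proof** Let $d=j+1$ in (a), and $d=j$ otherwise. Fix one of the $n^{O(1)}$ possible $d$-signatures, and in (c) also fix a block. Let $V$ consist of the states under consideration that have the corresponding plain signature. Let $Y$ consist of those that receive the fixed signature.

Call a sequence over $V$ admissible if each term is $d$-free over the set $X$ of all non-hubs $px$, where $p$ is an earlier term and $|x|\le d$. By Lemma 8, we may take $\Delta=D$ in Lemma 4.

For a term $q$, call the non-hubs $qx\notin X$ with $|x|\le d$ its *new* states. A term of an admissible sequence has at least $d+1$ new states. The event that all terms lie in $Y$ prescribes $g_1$ on all their new states. By (2), we may take for $\mu$ any bound, valid for every $X$ that arises, on
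$$\sum_{\substack{q\in V\\ q\ d\text{-free over }X}}\ \ \prod_{y\text{ new for }q}B_{\lambda(y)}^{-1}.$$

In (a), we take $\mu=nB^{-j-2}=o(1)$.

In (b), first remove from $V$ the at most $D$ states that are not $j$-free over $\emptyset$. A remaining state either belongs to a family that is not large, or has at least $j+2$ non-hubs in its ball. Since the plain signature is fixed and the number of shapes is bounded, only $O(n/W)$ states are of the first sort. Since $X$ contains no hub, at most $|X|n/W$ balls meet $X$. All other states have at least $j+2$ new states. We may therefore take
$$\mu=O(tn/W)\,B^{-j-1}+nB^{-j-2}=O(t)=o(D).$$

In (c), let $F$ be the family of the block. The new states of a term are exactly the states of its path, and $\prod_iB_{\gamma_i}\ge N_F/W$. We take $\mu=(\beta N_F/R)(W/N_F)=\beta W/R$.

Lemma 4 and a union bound give the three claims. ■

From now on, $g_1$ is fixed and satisfies Lemma 12.

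### 4.4. The Second Component

For every value $\xi$ of $\sigma$, choose an independent uniform residue $\varphi(\xi)$ modulo $R'$. Set $g_2=0$ on hubs, and elsewhere set
$$g_2(q)=s(q)+\varphi(\sigma(q))\pmod{R'}.$$

A *class* is a maximal set of non-hubs with the same $j$-signature under $(g_1,g_2)$. The members of a class have the same $\sigma$ and the same $g_2$, hence the same stamp. If this stamp is $0$, they are loose. Otherwise they belong to one family, and hence to one block. We may thus speak of loose, cut, border and regular classes. In particular, *every regular class lies within one round*.

**Lemma 13** *With high probability, every regular class has at most $(1+\delta)^2m^{j+1}+o(m)$ members, every border class has $o(m^{j+1})$ members, and every cut or loose class has $o(m)$ members.*

**Proof** Lemma 12(b) covers the loose classes. Let $V$ be the set of states with a given value of $\sigma$ in a given block of weight $\beta$.

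Fix $1\le i\le j$. We claim that, for $p\in V$, the value $\sigma(p_i)$ determines the $(j+1)$-signature of $p$ under $g_1$. Consider a word $xa$ with $|x|=j$. If $px$ is a hub, then $\sigma(p)$ names it, which determines $pxa$. Otherwise $px=p_h$, where $h$ is given by the common shape. The output and the $g_1$-value of $p_ha$ appear at a fixed position of $\sigma(p)$ if $h<j$, and of $\sigma(p_i)$ if $h=j$. This proves the claim. By Lemma 12(a), at most $3D$ members of $V$ share a value of $\sigma(p_i)$.

Prescribe $j$ residues, and let $Y$ consist of the $p\in V$ for which $g_2(p_1),\dots,g_2(p_j)$ equal them. Every class inside $V$ is contained in such a set $Y$.

Call a sequence admissible if the values $\sigma(p_i)$, over all its terms $p$ and all $1\le i\le j$, are distinct. Within a single term they are always distinct, because the values $g_1(p_i)$ are. We may therefore take $\Delta=3j^2tD$. For an admissible sequence of length $t$, the $jt$ relevant values of $g_2$ are independent and uniform, so we may take $\mu=|V|R^{-j}$.

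By Lemmas 4 and 12(c), with high probability every class in a block of weight $\beta$ has size at most
$$(1+\delta)^2\beta\,W/R^{j+1}+O(tD)=(1+\delta)^2\beta\,m^{j+1}+o(m).$$
The three values of $\beta$ give the stated bounds. ■

From now on, $g_2$ is fixed and satisfies Lemma 13.

### 4.5. The Third Component

Set $g_3=0$ on hubs. On the other states, $g_3$ takes values in $\{1,\dots,m'\}$, where $m'=\lceil(1+\delta)^4m\rceil$.

A *line* consists of a regular or border class $C$, an index $i\in\{0,\dots,j\}$, and a value $c_h$ for every other index $h$. A member $p$ of $C$ is *on* the line once $g_3(p_h)=c_h$ has been assigned for all $h\ne i$. The *capacity* of the line is
$$(1+\delta)|C|m^{-j}+j^2t.$$
By Lemma 13, the capacity is at most $m'$ for a regular class, and $o(m)$ for a border class.

**Algorithm 1: Assigning the third component**

Process the rounds in increasing order. In each round, do the following.

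1. For each regular class of the round and each of its lines of index $0$, give distinct values to the states on the line. Use independent, uniformly random injections into $\{1,\dots,m'\}$.
2. Take the other states $y$ of the round in the order of Section 4.2. Give each a uniformly random value that is not forbidden. A value is *forbidden* for $y$ in any of these cases:
   - (i) $y$ is loose or cut, and the value has been given to a member of its class;
   - (ii) $y$ is a border state, and the value has been given to a member of its class whose path meets the path of $y$;
   - (iii) $y=p_i=\mathrm{last}(p)$ for a border state $p$, and the value is $g_3(q_i)$ for some $q$ whose path is completely assigned and which is on the same line of index $i$ as $p$.

After step 1, and after each assignment in step 2, stop with failure if the number of states on some line exceeds its capacity.

**Lemma 14** *Algorithm 1 is well defined and, with high probability, does not fail. If it does not fail, $(g_1,g_2,g_3)$ is $j$-separating.*

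**Proof** Suppose that no failure has occurred so far. By Lemma 11, at the start of a round each of its regular classes is partitioned by its lines of index $0$. Each line holds at most $m'$ states, so the injections exist.

In step 2, rule (i) forbids $o(m)$ values by Lemma 13. Rule (ii) forbids at most $(j+1)^2$ values by Lemma 9. Rule (iii) concerns at most $\kappa+1$ lines by Lemma 11, each of capacity $o(m)$. At least $m$ values remain, so the algorithm is well defined.

We now bound the probability of failure. Given the past, an assignment in step 2 takes a prescribed value with probability at most $1/m$. An injection in step 1 takes prescribed values on $r\le jt$ states with probability at most $(m'-r)^{-r}\le m^{-r}$. Multiplying over the steps, we obtain, for every set $U$ of at most $jt$ non-hubs,
$$\Pr[\text{all states of }U\text{ are assigned, with prescribed values}]\le m^{-|U|}.\tag{3}$$

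Fix a line with class $C$ and index $i$. Let $Y\subseteq C$ be the set of states on it when the algorithm stops. Call a sequence over $C$ admissible if the sets $\{p_h:h\ne i\}$ of its terms are pairwise disjoint. We may take $\Delta=j^2t$ by Lemma 9, and $\mu=|C|m^{-j}$ by (3). By Lemma 4, the capacity is exceeded with probability at most $(1+\delta)^{-t}$. There are $n^{O(1)}$ lines, so failure has probability $o(1)$.

Finally, suppose that the algorithm succeeds. Hubs have unique labels, and states in different classes already have different signatures. Let $p\ne q$ belong to the same class.

- If the class is loose or cut, rule (i) gives $g_3(p)\ne g_3(q)$.
- If it is regular, either $g_3(p_h)\ne g_3(q_h)$ for some $h\ge1$, or step 1 gives $g_3(p)\ne g_3(q)$.
- If it is a border class and the two paths meet, rule (ii) gives $g_3(p)\ne g_3(q)$.
- If it is a border class and the paths are disjoint, assume that $\mathrm{last}(p)$ comes after $\mathrm{last}(q)$. By Lemma 11, $\mathrm{last}(p)$ is assigned in step 2. Rule (iii) then ensures that $g_3(p_h)\ne g_3(q_h)$ for some $h$.

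In a crowded class, the states $p_h$ and $q_h$ are reached from $p$ and $q$ by a common word of length $h\le j$. The signatures therefore differ in every case. ■

**Proof of Theorem 6** With high probability, the construction gives a $j$-separating labeling by triples. The number of triples used on states with output $\gamma$ is at most
$$(B_\gamma+2\kappa)R'm'+\kappa W=(1+o(1))(1+\delta)^5\nu_\gamma\le(1+\delta)^6\nu_\gamma.$$
For each $\gamma$ separately, number these triples $1,2,\dots$, and let $\ell(q)$ be the number of the triple of $q$. The pair $(\lambda(q),\ell(q))$ determines the triple, so $\ell$ is $j$-separating.

Since $\nu_\gamma\le n_\gamma^{1/(j+1)}+(\delta n)^{1/(j+1)}$ and $n_\gamma\le n$, the required bound holds when $\delta$ is small enough in terms of $\eta$ and $j$. For fixed $k,j,\delta$, every step of the construction takes polynomial time. ■

## 5. Concluding Remarks

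For a fixed input alphabet, no minimal automaton needs asymptotically more labels than a chain. Branching, cycles and large in-degrees do not increase even the leading constant.

Theorem 6 is asymptotic. Its threshold on $n$ is large and depends on $k$, $j$ and $\eta$, so it gives no information about automata as small as those tested by Dediu et al. (2016). We leave open whether the same bound holds when the input alphabet grows with $n$, and whether the error term can be reduced to an additive constant.
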